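# Decentralized Tyler Estimation at a Curvature-Free Linear Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the number of communication rounds needed to compute Tyler's M-estimator from data scattered over a network, when a message is one symmetric $d\times d$ matrix. The existing guarantee for objective gap $\varepsilon$ is of order $\log^2(1/\varepsilon)$ divided by a curvature modulus that can be arbitrarily small. We remove both the square and the modulus. Our randomized method needs
$$O\Big(\frac{\log m\,\log d}{\sqrt{1-\bar\rho}}\;\ell\,\log\frac{d\ell}{\varepsilon}\Big)$$
rounds in expectation on every dataset satisfying the pooled existence condition. Here $m$ is the number of nodes, $1-\bar\rho$ bounds the spectral gap from below, and $\ell=\log(d^2\kappa)$, where $\kappa$ is the condition number of the estimator relative to the starting point. After a logarithmic burn-in, the factor $\ell$ disappears as well. The main tool is a dimension-free commutator inequality, which shows that $O(\log d)$ randomly signed scatter matrices capture the geodesic Hessian however degenerate it is. We also prove that methods built from ordinary weighted scatters, with or without acceleration, cannot attain such a bound.

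## 1 Introduction

Tyler's M-estimator is a standard estimator of multivariate shape under heavy tails (Tyler, 1987). For nonzero $x_1,\dots,x_N\in\mathbb R^d$, it is the determinant-one solution $\Sigma^\star$ of
$$\Sigma=\frac dN\sum_{s=1}^N\frac{x_sx_s^\top}{x_s^\top\Sigma^{-1}x_s}.\tag{1}$$
When the observations are divided among the nodes of a network, $\Sigma^\star$ can exist although no node has an estimator of its own.

Anonymous (2027) introduced a decentralized majorization–minimization method (D-MM) for this setting and proved two guarantees. Both involve a radius $R\ge\log\kappa$.

- Their Theorem 4.2 and Corollary 4.3 reach gap $\varepsilon$ in order $de^RR^2/\varepsilon$ outer iterations.
- Their Theorem 4.5 and Corollary 4.6 use the smallest geodesic curvature $\mu_R$ on a ball of radius $R$. With the best geometric schedule, the leading term of the round bound is of order $d^2\log^2(1/\varepsilon)/(\mu_R(1-\bar\rho))$.

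Two obstacles stand in the way of a better bound. The first is that $\mu_R$ can be arbitrarily small, even when $d=2$ and $\kappa=1$. Newton's method is insensitive to this, but the Hessian has order $d^4$ entries, enough to fill order $d^2$ messages. The second is that D-MM needs ever more accurate averaging, which causes the squared logarithm. A Newton step appears to aggravate this problem, since it amplifies errors along flat directions.

We overcome both obstacles with a decentralized sketched Newton method (D-SN). It uses the data assumption, network assumption and message size of D-MM. Our contributions are the following.

(i) **A Hessian sketch of logarithmic size.** Commutators with $O(\log d)$ randomly signed scatters control the Hessian in all directions at once (Theorem 4.2).

(ii) **Stability at constant consensus accuracy.** Every iteration takes the same number of rounds, regardless of the accuracy reached or the curvature (Theorem 4.3).

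(iii) **Curvature-free linear convergence.** The expected number of rounds is
$$O\bigg(\frac{\log m\,\log d}{\sqrt{1-\bar\rho}}\Big[\log\frac1\varepsilon+\ell\log\frac{d\ell}{\max\{\varepsilon,\mu_\star\}}\Big]\bigg),$$
where $\mu_\star\ge\mu_R$ is the curvature at $\Sigma^\star$ (Theorem 4.5). The method is not given $\varepsilon$, $\kappa$ or $\mu_\star$.

(iv) **An exponential separation.** On an explicit family, every method built from ordinary weighted scatters needs $\Omega(d)$ rounds, whereas D-SN needs $O(\log^3d)$ on a fixed network (Proposition 5.1).

## 2 Related work

**Tyler estimation and scaling algorithms.** Franks & Moitra (2020) and Lau & Ramachandran (2025) prove linear convergence of the fixed-point iteration for elliptical samples. For fixed data, Cederberg (2026) gives an $O(1/k)$ rate and Anonymous (2027) an instance-dependent linear rate. Holmes (2027) quantifies how the iteration slows near a critical subspace. The accelerated linear rate of Artstein-Avidan et al. (2020) also depends polynomially on inverse curvature.

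Centralized algorithms can avoid this dependence. Examples are the method of Dadush & Ramachandran (2024) and box-constrained Newton methods, which originate in matrix scaling (Cohen et al., 2017; Allen-Zhu et al., 2017). Our outer loop is closest to the geodesic version of Allen-Zhu et al. (2018), which uses the full Hessian. From it we take the spectral trust region and, in logarithmic form, the regularizer $\operatorname{tr}\Sigma\operatorname{tr}\Sigma^{-1}$. Jambulapati et al. (2025) sparsify the $N\times N$ Hessian of the dual problem to $N^{1+o(1)}$ entries. Our sketch has size independent of $N$ and is additive over nodes.

**Decentralized and sketched optimization.** We use gradient tracking (Di Lorenzo & Scutari, 2016; Nedić et al., 2017), which Shah (2017) formulated with transport on manifolds. We also use Chebyshev gossip (Scaman et al., 2017) and the ratio device of Kempe et al. (2003). General decentralized Newton methods exchange Hessians or sample-level information (Agafonov et al., 2026). The subspace embeddings of Pilanci & Wainwright (2017) would need order $d^2$ messages here.

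Our treatment of failed sketches follows the random-walk viewpoint on probabilistic models (Cartis & Scheinberg, 2018). Section 5 adapts the odd–even chain of Arjevani & Shamir (2015) and Scaman et al. (2017). To our knowledge, the commutator sketch and the resulting communication bound are new.

## 3 Problem formulation and decentralized sketched Newton

### 3.1 Pooled Tyler estimation

Let $d,m\ge2$ and $c=d/N$. Node $i$ stores the samples in $\mathcal I_i$, and these possibly empty sets partition $\{1,\dots,N\}$. Let $H_i(\Sigma)$ be the part of the right side of (1) indexed by $\mathcal I_i$. On $\mathcal M=\{\Sigma\succ0:\det\Sigma=1\}$, put
$$G(\Sigma)=\log\det\Sigma+c\sum_s\log(x_s^\top\Sigma^{-1}x_s),\qquad \Delta(\Sigma)=G(\Sigma)-G(\Sigma^\star).$$

**Assumption 1 (Pooled data).** Every subspace $V$ with $0<\dim V<d$ contains fewer than $N\dim V/d$ observations.

Then (1) has a unique solution in $\mathcal M$, and it minimizes $G$ (Tyler, 1987; Franks & Moitra, 2020).

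Write $\mathbb S_0$ for the traceless symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $[A,B]=AB-BA$. Let $\operatorname{osc}(U)$ be the largest eigenvalue of $U$ minus the smallest. With $X=\log(A^{-1/2}BA^{-1/2})$, the Hilbert and affine-invariant distances are $d_{\rm H}(A,B)=\operatorname{osc}(X)$ and $d_{\rm AI}(A,B)=\|X\|_F$. After a change of coordinates, the common starting point is $I$. Set
$$R_0=d_{\rm H}(I,\Sigma^\star)=\log\kappa,\qquad \ell=R_0+2\log d.$$

We represent an iterate as $\Sigma=LL^\top$ with $\det L=1$, and define
$$u_s=\frac{L^{-1}x_s}{\|L^{-1}x_s\|},\qquad T_i(L)=c\sum_{s\in\mathcal I_i}u_su_s^\top,\qquad T(L)=\sum_iT_i(L).$$
Thus $T(L)\succ0$ and $\operatorname{tr}T(L)=d$. For a unit vector $u$, let $\sigma_u(U)=\min_z\|(U-zI)u\|$, where the minimum is attained at $z=u^\top Uu$. The geodesic Hessian of $G$ is the quadratic form
$$\mathcal V_L(U)=c\sum_s\sigma_{u_s}(U)^2=\frac c2\sum_s\|[u_su_s^\top,U]\|_F^2.\tag{2}$$

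Let $L_\star=(\Sigma^\star)^{1/2}$, and let $\mu_\star$ be the minimum of $\mathcal V_{L_\star}(U)$ over $U\in\mathbb S_0$ with $\|U\|_F=1$. Since $T(L_\star)=I$, we have $\mu_\star\le1$. Also $\mu_\star>0$. Otherwise all $u_s$ would be eigenvectors of a nonscalar matrix, and one of its eigenspaces would contradict Assumption 1.

### 3.2 Network model

In one *round*, each node sends one symmetric $d\times d$ matrix to its neighbors in an undirected graph $\mathcal G$. Arithmetic is exact, as in the analysis of D-MM. The nodes know $m$, $N$ and the following bound $\bar\rho$.

**Assumption 2 (Network).** The mixing matrix $W$ is symmetric, doubly stochastic and supported on $\mathcal G$, and $\|W-\frac1m\mathbf1\mathbf1^\top\|_2\le\bar\rho$ with $0<\bar\rho<1$.

Fix
$$\alpha=\frac1{3000},\qquad \delta=\frac\alpha4,\qquad p=\lceil120\log(12d^2)\rceil,\qquad \tau=\Big\lceil\frac{\log(2m/\delta)}{\operatorname{arcosh}(1/\bar\rho)}\Big\rceil=O\Big(\frac{\log m}{\sqrt{1-\bar\rho}}\Big).$$
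Let $M=\mathsf C_\tau(W/\bar\rho)/\mathsf C_\tau(1/\bar\rho)$, where $\mathsf C_\tau$ is the Chebyshev polynomial. To *mix* values $X_j$ means that each node $i$ obtains $\sum_jM_{ij}X_j$. The three-term recurrence does this in $\tau$ rounds.

The matrix $M$ is symmetric and satisfies $M\mathbf1=\mathbf1$. Moreover, $\|M-\frac1m\mathbf1\mathbf1^\top\|_2\le1/\mathsf C_\tau(1/\bar\rho)\le\delta/m$, so
$$|mM_{ij}-1|\le\delta\qquad\text{for all }i,j.\tag{3}$$
This is the relative mixing condition of Anonymous (2027), here with a constant $\delta$.

One mix also lets node 1 *broadcast* a matrix exactly. The other nodes input zero, and node $i$ divides its output by $M_{i1}>0$, which it learns from one preliminary mix. All communication below is therefore neighbor averaging with $W$.

### 3.3 Sketched Newton steps with finite consensus

Define
$$\Omega(\Sigma)=\log(\operatorname{tr}\Sigma\,\operatorname{tr}\Sigma^{-1}),\qquad \Gamma(L)=\frac{L^\top L}{\operatorname{tr}(L^\top L)}-\frac{(L^\top L)^{-1}}{\operatorname{tr}((L^\top L)^{-1})}.$$
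The nodes share a *state* $(L,\eta)$, initially $(I,d)$. Node $i$ also holds a tracker $Y_i$, initialized by mixing the matrices $mT_j(I)$. Fix an integer $n\ge3$; the choice $n=3$ suffices for all bounds in expectation. An iteration of D-SN has five steps.

1. **Sketch.** For $r=1,\dots,p$, node $i$ draws fresh independent uniform signs $\xi_{rs}$, and the nodes mix $m\sqrt c\sum_{s\in\mathcal I_i}\xi_{rs}u_su_s^\top$. With $\omega_s=mM_{1i}$ for $s\in\mathcal I_i$, node 1 obtains
$$S_r=\sqrt c\sum_s\omega_s\xi_{rs}u_su_s^\top,\qquad\text{and sets}\qquad\widehat{\mathcal V}(U)=\frac1{2p}\sum_{r=1}^p\|[S_r,U]\|_F^2.\tag{4}$$

2. **Direction.** Node 1 forms $\tilde g=Y_1-\eta\Gamma(L)$ and the compact convex set
$$\mathcal C=\{U\in\mathbb S_0:\operatorname{osc}(U)\le1,\ \widehat{\mathcal V}(U)\le\eta\}.$$
It broadcasts a $U\in\mathcal C$ with $\langle\tilde g,U\rangle\ge\frac12\max_{Z\in\mathcal C}\langle\tilde g,Z\rangle$.

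3. **Test.** The nodes mix the scalars $mc\sum_{s\in\mathcal I_i}\sigma_{u_s}(U)^2$. From its output $v$, node 1 computes
$$\nu=\max\{1,\sqrt{2v/\eta}\},\qquad t=\min\Big\{\frac13,\frac{\langle\tilde g,U\rangle}{3\eta\nu}\Big\}.$$
The iteration is *accepted* if $t\ge\alpha$ and *rejected* otherwise. Node 1 broadcasts $\theta=t/\nu$ or $\theta=0$, respectively.

4. **Update.** All nodes set $L^+=Le^{\theta U/2}$. They obtain the new trackers by mixing $Y_i+mT_i(L^+)-mT_i(L)$.

5. **Scale.** If the rejections at the current value of $\eta$ outnumber the acceptances by $n$, all nodes halve $\eta$.

An iteration takes $(p+4)\tau$ rounds. After $k$ iterations, all nodes hold the same estimate $\Sigma^k=LL^\top\in\mathcal M$.

## 4 Convergence analysis

We first analyze the sketch, then the tracking error, and finally the rate. The proofs are in Appendices A–E. They use the potential and the local norm
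$$\Phi=\Delta(\Sigma)+\eta\,\Omega(\Sigma),\qquad \|Z\|_{L,\eta}=\max\big\{\operatorname{osc}(Z),\sqrt{\mathcal V_L(Z)/\eta}\big\}\quad(Z\in\mathbb S_0).$$

### 4.1 Sketching and stability

**Lemma 4.1 (Commutator inequality).** *Let $w_1,\dots,w_N$ be nonzero vectors with $\sum_sw_sw_s^\top=I$, and put $A_s=w_sw_s^\top/\|w_s\|$. For all symmetric $U_1,\dots,U_N$,*
$$\Big\|\sum_s[A_s,U_s]\Big\|_F^2\le15\sum_{s,t}\|[A_t,U_s]\|_F^2.$$

This inequality bounds the variance of one signed scatter, measured relative to the Hessian, by an absolute constant.

**Theorem 4.2 (Hessian sketch).** *Fix $L$ and weights $\omega_s\in[1-\delta,1+\delta]$, and let $\gamma=\|T(L)^{1/2}-I\|_F^2$.*

*(a) With probability at least $5/6$, every symmetric $U$ satisfies*
$$\sqrt{\mathcal V_L(U)}\le2\sqrt{\widehat{\mathcal V}(U)}+9\sqrt\gamma\,\operatorname{osc}(U).$$

*(b) For each fixed symmetric $Z$, with probability at least $5/6$, $\widehat{\mathcal V}(Z)\le9\mathcal V_L(Z)$.*

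At the solution, $\gamma=0$. Elsewhere, a large $\gamma$ means a large gradient, which compensates for the additive error.

**Theorem 4.3 (Stability at constant consensus accuracy).** *Under Assumptions 1–2, for every outcome of the signs, each iteration starts with*
$$|\langle Y_i-T(L),Z\rangle|\le\alpha\eta\|Z\|_{L,\eta}\qquad\text{for all }i\text{ and all }Z\in\mathbb S_0.\tag{5}$$
*The potential satisfies $\Phi\ge\Delta$ and never increases. Each accepted iteration lowers it by at least $\alpha^2\eta$.*

### 4.2 Linear convergence without curvature

Call a state *settled* if
$$\Delta(\Sigma)+\eta\big(\Omega(\Sigma)-\Omega(\Sigma^\star)\big)\le\tfrac\eta2\max\{1,d_{\rm H}(\Sigma,\Sigma^\star)\}.\tag{6}$$

**Lemma 4.4 (Progress).** *A settled state has $\Phi\le3\ell\eta$. An iteration starting from any other state is accepted with probability at least $2/3$, conditionally on the past.*

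Let $Q_\varepsilon$ be the number of rounds after which every node's estimate has gap at most $\varepsilon$ at all later times.

**Theorem 4.5 (Communication complexity).** *There is an absolute constant $C$ with the following property. Under Assumptions 1–2, for $0<\varepsilon\le1$, put*
$$\mathcal B(\varepsilon)=C\tau\log d\,\Big[n\log\frac{d\ell}\varepsilon+\ell\log\frac{d\ell}{\max\{\varepsilon,\mu_\star\}}\Big].$$
*Then*
$$\mathbb EQ_\varepsilon\le\mathcal B(\varepsilon),\qquad \mathbb P\big(Q_\varepsilon>\mathcal B(\varepsilon)\big)\le2^{-n}\lceil\log_2(6d\ell/\varepsilon)\rceil.$$

**Corollary 4.6 (Objective gap and distance).** *For $n=3$ and $0<\varepsilon\le1$,*
$$\mathbb EQ_\varepsilon=O\big(\tau\,\ell\log d\,\log(d\ell/\varepsilon)\big).$$
*The expected number of rounds after which $d_{\rm AI}(\Sigma^k,\Sigma^\star)\le\varepsilon$ holds permanently is*
$$O\big(\tau\log d\,[\log(1/\varepsilon)+\ell\log(d\ell/\mu_\star)]\big).$$
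*The implied constants are absolute. In particular, $\Sigma^k\to\Sigma^\star$ almost surely.*

The first bound improves the curvature-free guarantee for D-MM exponentially in each of $d$, $\kappa$ and $1/\varepsilon$. In the second, the coefficient of $\log(1/\varepsilon)$ is the same for all datasets of dimension $d$.

## 5 A lower bound for scatter-based methods

Better averaging or momentum alone cannot give Theorem 4.5. Call a method *scatter-based* if it operates as follows.

- Each node keeps a set of matrices, initially $\{I\}$, and takes its estimate from that set.
- Between rounds, node $i$ may repeatedly add any element of the algebra generated by its set. It may also add $H_i(\Sigma)$ for any positive definite $\Sigma$ in the set.
- In a round, it may send its entire set to its neighbors.

Scalar coefficients are unrestricted, so inverses, powers, exponentials and logarithms are available. The class includes D-MM with any schedule, and its variants with exact averaging, tracking or geodesic momentum.

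**Proposition 5.1 (Separation).** *Let $d\ge8$ be divisible by $4$, and let $\mathcal G$ be connected. There is a partitioned dataset satisfying Assumption 1, with $R_0<1$ and $\mu_\star=\Theta(d^{-2})$, on which every scatter-based method needs at least*
$$\tfrac d4\operatorname{diam}(\mathcal G)=\Omega\big(\operatorname{diam}(\mathcal G)/\sqrt{\mu_\star}\big)$$
*rounds to reach gap $1/(30d)$. D-SN with $n=3$ reaches this gap in $O(\tau\log^3d)$ expected rounds.*

The proof is in Appendix F. The lower bound concerns this class only, not arbitrary protocols.

## 6 Conclusion

The pooled Tyler estimator can be computed by neighbor averaging of $d\times d$ matrices at a linear rate that does not deteriorate as the curvature vanishes. The gain is in communication. Unlike D-MM, the method uses randomness and a designated node, and that node solves a convex program in $O(d^2)$ variables at each iteration. Our absolute constants are large and unoptimized, and we report no experiments. Whether the factors $\ell$ and $\log d$ can be removed remains open.

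## Appendix A. Estimates along geodesics

Diagonalizing a symmetric $U$ gives $\|[X,U]\|_F\le\operatorname{osc}(U)\|X\|_F$. It also gives $\|U-zI\|_2\le\operatorname{osc}(U)$ for any $z$ between the extreme eigenvalues, including $z=0$ when $U\in\mathbb S_0$.

For nonzero $A\succeq0$, the function $f(t)=\log\operatorname{tr}(Ae^{tU})$ is, up to a constant, the cumulant generating function of a distribution on the eigenvalues of $U$. Its first three derivatives are the mean, variance and third central moment of the tilted distribution. Hence $0\le f''\le\operatorname{osc}(U)^2/4$ and $|f'''|\le\operatorname{osc}(U)f''$. For $t\ge0$, it follows that
$$e^{-t\operatorname{osc}(U)}f''(0)\le f''(t)\le e^{t\operatorname{osc}(U)}f''(0).\tag{7}$$

For $U\in\mathbb S_0$, put
$$\varphi(t)=G(Le^{tU}L^\top)=G(\Sigma)+c\sum_s\log(u_s^\top e^{-tU}u_s),$$
$$\psi(t)=\Omega(Le^{tU}L^\top)=\log\operatorname{tr}(L^\top Le^{tU})+\log\operatorname{tr}((L^\top L)^{-1}e^{-tU}).$$
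Both functions are convex, $\varphi$ satisfies (7), and
$$\begin{gathered}\varphi'(0)=-\langle T(L),U\rangle,\qquad\varphi''(0)=\mathcal V_L(U),\\ \psi'(0)=\langle\Gamma(L),U\rangle,\qquad|\psi'|\le\operatorname{osc}(U),\qquad\psi''\le\tfrac12\operatorname{osc}(U)^2.\end{gathered}\tag{8}$$
In particular, $\Omega$ is 1-Lipschitz for $d_{\rm H}$. Its definition also gives
$$\max\{d_{\rm H}(I,\Sigma),2\log d\}\le\Omega(\Sigma)\le d_{\rm H}(I,\Sigma)+2\log d.\tag{9}$$

**Lemma A.1.** *If $\Sigma\in\mathcal M$ and $\Delta(\Sigma)\le\mu_\star/6$, then $d_{\rm H}(\Sigma,\Sigma^\star)\le1$ and $d_{\rm AI}(\Sigma,\Sigma^\star)^2\le3\Delta(\Sigma)/\mu_\star$.*

*Proof.* Write $\Sigma=L_\star e^XL_\star^\top$ with $X\in\mathbb S_0$. If $\operatorname{osc}(X)\le1$, Taylor's formula and (7) give
$$\Delta(\Sigma)\ge\mathcal V_{L_\star}(X)\int_0^1(1-t)e^{-t}\,dt\ge\mu_\star\|X\|_F^2/e.$$
When $\operatorname{osc}(X)=1$, we have $\|X\|_F^2\ge1/2$, so $\Delta>\mu_\star/6$. Since $\Delta$ is nondecreasing along geodesic rays from $\Sigma^\star$, the case $\operatorname{osc}(X)>1$ is excluded as well. ∎

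## Appendix B. The commutator sketch

**Proof of Lemma 4.1.** We lift the $U_s$ to diagonal matrices by a Naimark dilation. Let $V=[w_1\cdots w_N]$, so that $VV^\top=I$. Note also that $\sum_tA_t^2=I$. Define
$$F_s=\operatorname{diag}\Big(\frac{w_t^\top U_sw_t}{\|w_t\|^2}\Big)_{t=1}^N,\qquad E_s=U_sV-VF_s,\qquad \mathcal S=\sum_{s,t}\|[A_t,U_s]\|_F^2.$$
Column $t$ of $E_s$ has squared norm $\frac12\|[A_t,U_s]\|_F^2$, so $\sum_s\|E_s\|_F^2=\mathcal S/2$. With $\tilde A_t=V^\top A_tV$,
$$V^\top[A_t,U_s]V=[\tilde A_t,F_s]+R_{ts},\qquad R_{ts}=V^\top A_tE_s-E_s^\top A_tV.\tag{10}$$

Left multiplication by $V^\top$ and right multiplication by $V$ preserve Frobenius norms. The block row $[A_1\cdots A_N]$ has operator norm one. Therefore
$$\sum_{s,t}\|R_{ts}\|_F^2\le4\sum_{s,t}\|A_tE_s\|_F^2=2\mathcal S,\qquad\Big\|\sum_sR_{ss}\Big\|_F\le2\Big\|\sum_sA_sE_s\Big\|_F\le\sqrt{2\mathcal S}.$$

The $(a,b)$ entry of $[\tilde A_t,F_s]$ is $(\tilde A_t)_{ab}\big((F_s)_{bb}-(F_s)_{aa}\big)$, a function of $t$ times a function of $s$. Cauchy–Schwarz in each entry, followed by (10), gives
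$$\Big\|\sum_s[\tilde A_s,F_s]\Big\|_F\le\Big(\sum_{s,t}\|[\tilde A_t,F_s]\|_F^2\Big)^{1/2}\le\sqrt{\mathcal S}+\sqrt{2\mathcal S}.$$
Summing (10) over $t=s$ now yields $\|\sum_s[A_s,U_s]\|_F\le(1+2\sqrt2)\sqrt{\mathcal S}$. Finally, $(1+2\sqrt2)^2<15$. ∎

**Proof of Theorem 4.2.** Part (b) follows from Markov's inequality, because $\mathbb E\widehat{\mathcal V}(Z)\le(1+\delta)^2\mathcal V_L(Z)$.

For (a), write $T=T(L)$, $v_s=\sqrt c\,u_s$ and $w_s=T^{-1/2}v_s$. Then $\sum_sw_sw_s^\top=I$. With $A_s$ as in Lemma 4.1, define
$$\mathcal V'(U)=\tfrac12\sum_s\|[A_s,U]\|_F^2,\qquad S_r'=\sum_s\omega_s\xi_{rs}A_s,\qquad\widehat{\mathcal V}'(U)=\tfrac1{2p}\sum_r\|[S_r',U]\|_F^2.$$

*Step 1: the whitened family.* Let $\mathcal X$ be the space of symmetric matrices modulo the kernel of $\mathcal V'$, with squared Hilbert norm $2\mathcal V'$. Its dimension is at most $d^2$. Define $B_sU=\omega_s[A_s,U]$, a map from $\mathcal X$ to matrices with the Frobenius norm. Then
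$$(1-\delta)^2I\preceq\sum_sB_s^*B_s\preceq(1+\delta)^2I,\qquad\sum_sB_sB_s^*\preceq15(1+\delta)^2I.$$
The first relation follows from the definition of the norm. The second holds because Lemma 4.1 bounds the norm of the map $(U_s)_s\mapsto\sum_sB_sU_s$.

For independent signs $\xi_s$, let $\Xi=(\sum_s\xi_sB_s)^*(\sum_s\xi_sB_s)$. Then $\mathbb E\Xi\succeq0.99I$. By orthogonality of the products $\xi_a\xi_b$,
$$\begin{aligned}\mathbb E\|\Xi U\|^2&=\Big\|\sum_aB_a^*B_aU\Big\|^2+\sum_{a<b}\|(B_a^*B_b+B_b^*B_a)U\|^2\\&\le(1+\delta)^4\|U\|^2+2\sum_{a,b}\|B_a^*B_bU\|^2\le31(1+\delta)^4\|U\|^2.\end{aligned}$$
Thus $\mathbb E\Xi^2\preceq32I$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we obtain $\|\mathbb Ee^{-\beta\Xi}\|\le\exp(-0.99\beta+16\beta^2)$ for $\beta>0$.

We use the matrix Laplace bound (Tropp, 2012, Theorem 3.6). For independent copies $\Xi_r$ of a self-adjoint random matrix of dimension $q$, and any $\beta>0$, it gives
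$$\mathbb P\Big(\lambda_{\min}\Big(\sum_{r=1}^p\Xi_r\Big)\le\frac p4\Big)\le q\,e^{\beta p/4}\,\|\mathbb Ee^{-\beta\Xi}\|^p.$$
At $\beta=1/40$, the right side is at most $d^2e^{-p/120}\le1/12$. Hence $\mathcal V'\le4\widehat{\mathcal V}'$ on all symmetric matrices, with probability at least $11/12$.

*Step 2: removing the whitening.* For nonzero vectors $v,w$ at angle $\vartheta$,
$$2\|v-w\|^2-\Big\|\frac{vv^\top}{\|v\|}-\frac{ww^\top}{\|w\|}\Big\|_F^2=(\|v\|-\|w\|)^2+2\|v\|\|w\|(1-\cos\vartheta)^2\ge0.$$
Also $\sum_s\|v_s-w_s\|^2=\operatorname{tr}((I-T^{-1/2})^2T)=\gamma$. Therefore $\sum_s\|\sqrt c\,u_su_s^\top-A_s\|_F^2\le2\gamma$.

It follows that $\frac1{2p}\sum_r\|S_r-S_r'\|_F^2$ has mean at most $(1+\delta)^2\gamma$. It is thus at most $16\gamma$ with probability at least $11/12$. On this event, the triangle inequality gives, for all $U$,
$$\sqrt{\mathcal V_L(U)}\le\sqrt{\mathcal V'(U)}+\sqrt\gamma\operatorname{osc}(U),\qquad\sqrt{\widehat{\mathcal V}'(U)}\le\sqrt{\widehat{\mathcal V}(U)}+4\sqrt\gamma\operatorname{osc}(U).$$
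Combining these bounds with Step 1 proves (a). ∎

## Appendix C. Tracking and descent

**Lemma C.1.** *Let $X\in\mathbb S_0$ satisfy $\|X\|_{L,\eta}\le1$, and put $L^+=Le^{X/2}$. For all $Z\in\mathbb S_0$,*
$$\|Z\|_{L,\eta}\le2\|Z\|_{L^+,\eta},\qquad\sum_i|\langle T_i(L^+)-T_i(L),Z\rangle|\le3\eta\|Z\|_{L^+,\eta}.$$

*Proof.* For $0\le t\le1$, the curve $u_s(t)=e^{-tX/2}u_s/\|e^{-tX/2}u_s\|$ joins $u_s$ to the new unit vector $u_s^+$. Its speed is $\frac12\sigma_{u_s(t)}(X)$. The quantity $\sigma_{u_s(t)}(X)^2$ is the second derivative of $\log(u_s^\top e^{-tX}u_s)$, so (7) bounds it by $e\,\sigma_{u_s}(X)^2$. Hence $h_s=u_s-u_s^+$ satisfies
$$c\sum_s\|h_s\|^2\le\mathcal V_L(X)\le\eta.$$

Let $Z_s=Z-(u_s^{+\top}Zu_s^+)I$. Expanding $u_s=u_s^++h_s$ gives
$$\sigma_{u_s}(Z)\le\|Z_su_s\|\le\sigma_{u_s^+}(Z)+\operatorname{osc}(Z)\|h_s\|,$$
$$|u_s^\top Zu_s-u_s^{+\top}Zu_s^+|=|u_s^\top Z_su_s|\le2\|h_s\|\sigma_{u_s^+}(Z)+\operatorname{osc}(Z)\|h_s\|^2.$$
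The first line implies $\sqrt{\mathcal V_L(Z)}\le\sqrt{\mathcal V_{L^+}(Z)}+\sqrt\eta\operatorname{osc}(Z)$. The second, summed with weight $c$, is at most $2\sqrt{\eta\mathcal V_{L^+}(Z)}+\eta\operatorname{osc}(Z)$. Both claims follow. ∎

**Proof of Theorem 4.3.** By (3), the scalar in the test step satisfies
$$(1-\delta)\mathcal V_L(U)\le v\le(1+\delta)\mathcal V_L(U).\tag{11}$$
Consequently $\|U/\nu\|_{L,\eta}\le1$, and Lemma C.1 applies to $X=\theta U$.

*Tracking.* Mixing preserves sums, so $\frac1m\sum_iY_i=T(L)$ throughout. Put $E_i=Y_i-T(L)$. Initially,
$$|\langle E_i,Z\rangle|\le\delta\sum_j|\langle T_j(I),Z\rangle|\le\delta d\operatorname{osc}(Z),$$
which proves (5) because $\eta=d$. The update gives
$$E_i^+=\sum_j\big(M_{ij}-\tfrac1m\big)\big(E_j+mT_j(L^+)-mT_j(L)\big).$$
After an acceptance, $\eta$ is unchanged. Then (3), (5) and Lemma C.1 give
$$|\langle E_i^+,Z\rangle|\le\delta(2\alpha+3)\eta\|Z\|_{L^+,\eta}\le\alpha\eta\|Z\|_{L^+,\eta}.$$
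After a rejection, $L^+=L$ and $|\langle E_i^+,Z\rangle|\le\delta\alpha\eta\|Z\|_{L,\eta}$. This implies (5) whether or not $\eta$ is halved, because halving $\eta$ does not decrease the norm.

*Descent.* Let $g=T(L)-\eta\Gamma(L)$ and $Z=U/\nu$. In an accepted iteration, (5) gives $\langle g,Z\rangle\ge(3t-\alpha)\eta\ge2t\eta$. By (7) and (8), the potential along the geodesic in direction $Z$ has initial slope $-\langle g,Z\rangle$. Its second derivative on $[0,1/3]$ is at most $e^{1/3}\eta+\eta/2\le2\eta$. It therefore falls by at least $2t^2\eta-t^2\eta\ge\alpha^2\eta$.

Finally, $\Omega\ge0$, so $\Phi\ge\Delta$ and halving $\eta$ cannot increase $\Phi$. ∎

## Appendix D. Proof of Lemma 4.4

Put $D=\max\{1,d_{\rm H}(\Sigma,\Sigma^\star)\}$. By (9), $D\le\Omega(\Sigma)+\Omega(\Sigma^\star)$ and $\Omega(\Sigma^\star)\le\ell$. Thus (6) implies $\Phi\le\frac12\Phi+\frac32\eta\ell$, which is the first claim.

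Now suppose that (6) fails. Write $T=T(L)$, $g=T-\eta\Gamma(L)$ and $\chi=\max\{1,\frac12\sqrt{\gamma/\eta}\}$. We construct $Z\in\mathbb S_0$, depending only on the state, such that
$$\|Z\|_{L,\eta}\le1,\qquad\langle g,Z\rangle\ge\chi\eta/4.\tag{12}$$

*Case $\gamma\le4\eta$.* Here $\chi=1$. Let $X=D^{-1}\log(L^{-1}\Sigma^\star L^{-\top})$. Then $X\in\mathbb S_0$, $\operatorname{osc}(X)\le1$, and the geodesic in direction $X$ reaches $\Sigma^\star$ at time $D$. Convexity and the failure of (6) give $\beta:=\langle g,X\rangle>\eta/2$. Since $\varphi'(D)=0$ and $D\ge1$, (7) yields
$$\langle T,X\rangle=\int_0^D\varphi''(t)\,dt\ge(1-e^{-1})\mathcal V_L(X)\ge\tfrac12\mathcal V_L(X).$$
By (8), $\langle T,X\rangle\le\beta+\eta\le3\beta$, so $\mathcal V_L(X)\le6\beta$. The direction $Z=\sqrt{\eta/(6\beta)}\,X$ has local norm at most one. It satisfies $\langle g,Z\rangle=\sqrt{\beta\eta/6}\ge\eta/4$.

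*Case $\gamma>4\eta$.* Let $X'=\frac12(T-I)(T+I)^{-1}$, and let $X$ be its traceless part. Then $\operatorname{osc}(X)\le1$. Denote the eigenvalues of $T$ by $\lambda_a$. Using $\operatorname{tr}T=d$,
$$\beta:=\langle T,X\rangle=\langle T-I,X'\rangle=\frac12\sum_a\frac{(\lambda_a-1)^2}{\lambda_a+1}\ge\frac\gamma2>2\eta.$$
Moreover, $\mathcal V_L(X)=\mathcal V_L(X')\le\operatorname{tr}(TX'^2)\le\beta/2$. Hence $Z=\sqrt{2\eta/\beta}\,X$ has local norm at most one, and
$$\langle g,Z\rangle\ge(\beta-\eta)\sqrt{2\eta/\beta}\ge\sqrt{\beta\eta/2}\ge\chi\eta.$$
This proves (12).

*Acceptance.* The signs are fresh, so with conditional probability at least $2/3$ both conclusions of Theorem 4.2 hold, with (b) applied to this $Z$. Then $Z/3\in\mathcal C$. By (5) and (12), $\langle\tilde g,Z\rangle\ge\chi\eta/5$, and so $\langle\tilde g,U\rangle\ge\chi\eta/30$.

Since $U\in\mathcal C$, part (a) gives $\sqrt{\mathcal V_L(U)/\eta}\le2+9\sqrt{\gamma/\eta}\le20\chi$. By (11), $\nu\le30\chi$. Therefore $t\ge1/2700>\alpha$. ∎

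## Appendix E. Proofs of Theorem 4.5 and Corollary 4.6

Let *stage* $j\ge0$ consist of the iterations with $\eta=\eta_j:=d2^{-j}$. By Theorem 4.3, its number $a_j$ of acceptances is finite. Its length is therefore $2a_j+n$.

*Premature stages.* Call a stage *premature* if none of its iterations starts from a settled state. Within a stage, let $w$ be the running number of rejections minus acceptances. Stop the process $2^w$ at the first settled state or at the end of the stage. By Lemma 4.4, it is a nonnegative supermartingale, since $\frac23\cdot\frac12+\frac13\cdot2=1$. It starts at $1$ and reaches $2^n$ if the stage is premature. Conditionally on the past, a stage is thus premature with probability at most $2^{-n}\le1/8$.

Let $r_j$ be the number of consecutive premature stages immediately preceding stage $j$. Successive conditioning gives
$$\mathbb P(r_j\ge r)\le8^{-r}.\tag{13}$$

*A bound for every stage.* Convexity and (8) give $\Delta(I)\le\langle T(I),\log\Sigma^\star\rangle\le dR_0$, so initially $\Phi\le\ell\eta_0$. Put $i=j-r_j$. If $i\ge1$, then stage $i-1$ contains a settled state, at which $\Phi\le3\ell\eta_{i-1}=6\ell\eta_i$. In either case, monotonicity and Theorem 4.3 give
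$$\Phi\le6\ell\,\eta_{j-r_j}\ \text{ from the start of stage }j\text{ on},\qquad a_j\le6\alpha^{-2}\ell\,2^{r_j}.\tag{14}$$

*A bound for late stages.* Let $J_\star=\lceil\log_2(36d\ell/\mu_\star)\rceil$, and suppose $i=j-r_j\ge J_\star$. From the settled state of stage $i-1$ onward, $\Delta\le\Phi\le\mu_\star/6$. Lemma A.1 then gives $d_{\rm H}(\Sigma,\Sigma^\star)\le1$, and hence $|\Omega(\Sigma)-\Omega(\Sigma^\star)|\le1$. Consider
$$\Psi=\Delta(\Sigma)+\eta\big(\Omega(\Sigma)-\Omega(\Sigma^\star)+1\big).$$
From that state onward, $\Psi$ is nonnegative and does not increase when $\eta$ is halved. It falls by at least $\alpha^2\eta$ at each acceptance. At the settled state, (6) gives $\Psi\le\frac32\eta_{i-1}=3\eta_i$. Thus
$$a_j\le3\alpha^{-2}2^{r_j}\qquad\text{whenever }j-r_j\ge J_\star.\tag{15}$$

*Summation.* Let $J=\lceil\log_2(6d\ell/\varepsilon)\rceil$. By (14), a stage can start with $\Phi>\varepsilon$ only if $j-r_j<J$. For an integer $b\ge1$, put
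$$\Lambda(b)=\sum_{j\ge0}2^{r_j}\mathbf 1\{j-r_j<b\}.$$
By (14) and (15), the number of iterations before $\Phi\le\varepsilon$ is at most
$$(n+6\alpha^{-2})\Lambda(J)+12\alpha^{-2}\ell\,\Lambda(\min\{J,J_\star\}).\tag{16}$$
After that, $\Delta\le\varepsilon$ holds permanently.

A term of $\Lambda(b)$ with $r_j=r$ can be nonzero only when $r\le j<b+r$. Hence (13) gives
$$\mathbb E\Lambda(b)\le b\sum_{r\ge0}2^r8^{-r}=\tfrac43b.$$
Furthermore, with probability at least $1-J2^{-n}$, none of the stages $0,\dots,J-1$ is premature. On that event, $\Lambda(b)=b$ for all $b\le J$.

Multiplying (16) by $(p+4)\tau=O(\tau\log d)$ and adding the $2\tau$ initialization rounds proves both assertions of Theorem 4.5.

The first bound of Corollary 4.6 follows from $\max\{\varepsilon,\mu_\star\}\ge\varepsilon$. For the second, apply the theorem with target gap $\mu_\star\varepsilon^2/6$ and use Lemma A.1. ∎

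## Appendix F. Proof of Proposition 5.1

*The data.* Read coordinate indices cyclically. Set $b_d=1$ and $b_j=0$ for $j<d$. For $j=1,\dots,d$, let *pair* $j$ consist of the two vectors $\mathbf e_j\pm e^{b_j/2}\mathbf e_{j+1}$, so $N=2d$. Choose nodes $\mathsf a,\mathsf b$ at distance $\operatorname{diam}(\mathcal G)$. Give the even pairs to $\mathsf a$ and the odd pairs to $\mathsf b$.

*Assumption 1.* View the pairs as the edges of a cycle. Suppose that a proper subspace $V$ meets $k\ge1$ of the pairs.

If $k<d$, these edges form a forest. One vector from each gives an independent set, so $\dim V\ge k$. The subspace contains at most $2k$ observations. If it contains exactly $2k$, it contains the coordinate vectors of all endpoints, so $\dim V\ge k+1$.

If $k=d$, then $\dim V=d-1$. No pair lies entirely in $V$, since otherwise $V$ would successively contain every $\mathbf e_j$. Thus $V$ contains $d<2(d-1)$ observations.

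In both cases the count is below $2\dim V$, as required.

*The solution.* For $\Sigma=\operatorname{diag}(e^{y_j})$, pair $j$ contributes
$$\frac{\mathbf e_j\mathbf e_j^\top+e^{b_j}\mathbf e_{j+1}\mathbf e_{j+1}^\top}{e^{-y_j}+e^{b_j-y_{j+1}}}\tag{17}$$
to the right side of (1). Put $z_j=y_j-y_{j+1}+b_j$ and $f(z)=\log(2\cosh(z/2))$. Then $\sum_jz_j=1$ and $G(\Sigma)=\frac12+\sum_jf(z_j)$. By (17), the choice $z_j=1/d$ for all $j$ solves (1). Hence $R_0=(d-1)/d$.

With $a=1/(1+e^{1/d})$, the unit vectors at $L_\star$ are $\sqrt a\,\mathbf e_j\pm\sqrt{1-a}\,\mathbf e_{j+1}$. Therefore
$$\mathcal V_{L_\star}(U)=a(1-a)\sum_j(U_{jj}-U_{j+1,j+1})^2+\sum_{i\ne j}U_{ij}^2-4a(1-a)\sum_jU_{j,j+1}^2.$$
The off-diagonal part is at least $\frac12\sum_{i\ne j}U_{ij}^2$. The spectral gap of the cycle then gives $\mu_\star=4a(1-a)\sin^2(\pi/d)=\Theta(d^{-2})$.

*Propagation.* For $0\le r<d/2$, let $\mathcal D_r$ be the algebra of diagonal matrices whose entries in positions $r+1,\dots,d-r$ are equal. These algebras increase with $r$, and $I\in\mathcal D_0$.

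For even $r$, this block of positions is a union of odd edges. By (17), $H_{\mathsf b}$ then maps positive definite elements of $\mathcal D_r$ into $\mathcal D_r$. So only $\mathsf a$ can create a matrix outside $\mathcal D_r$ from matrices inside it. For odd $r$, the block is a union of even edges other than edge $d$, and only $\mathsf b$ can do so.

Let $t_r$ be the number of rounds elapsed when a matrix outside $\mathcal D_r$ first appears. The only node able to leave $\mathcal D_{r+1}$ stays within $\mathcal D_r$ for at least $\operatorname{diam}(\mathcal G)$ further rounds. Thus $t_{r+1}\ge t_r+\operatorname{diam}(\mathcal G)$, and $t_{d/4}\ge\frac d4\operatorname{diam}(\mathcal G)$.

*The gap.* If $\Sigma\in\mathcal D_{d/4}$, at least $d/2-1$ of the $z_j$ vanish. The function $f$ is convex, and $f''\ge1/5$ on $[0,1/8]$. Hence
$$\Delta(\Sigma)=\sum_j\big[f(z_j)-f(\tfrac1d)-f'(\tfrac1d)(z_j-\tfrac1d)\big]\ge\frac{d/2-1}{10d^2}>\frac1{30d}.$$
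This proves the lower bound. The upper bound follows from Corollary 4.6 with $\ell\le1+2\log d$. ∎
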